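# A Short Proof for Learning and Covering with Adversarial Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Guillory and Bilmes (2011) showed that a greedy algorithm solves noisy interactive set cover within a factor $1+\ln(\kappa\alpha|H|)$ of the optimal worst case cost. Their proof rests on a lemma that combines two submodular constraints, joined by OR, into one submodular constraint. We prove the same bound for the same algorithm without this lemma, and without showing that any new function is submodular. A pigeonhole step finds a single hypothesis that defeats any strategy that is too cheap, and a harmonic sum finishes the proof. One argument covers both versions of the theorem. It also applies to some objectives that are not submodular.

## 1. Background

Suppose a librarian must choose books for a reader whose interests are unknown. Asking a question takes time, and so does fetching a book. The reader's answers are not wholly reliable, so one odd answer should not rule out a subject. The librarian is finished when every subject has been either *covered* by the books fetched or *eliminated* by enough contrary answers. Noisy interactive set cover asks how to reach this point cheaply.

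Coverage and contrary evidence are both measured by set functions. Write $\delta_S(F,x)\triangleq F(S+x)-F(S)$ for the gain from adding $x$ to $S$. The function $F$ is *monotone* if all gains are non-negative, and *normalized* if $F(\emptyset)=0$. It is *submodular* if $\delta_S(F,x)\ge\delta_{S'}(F,x)$ whenever $S\subseteq S'$ and $x\notin S'$. For monotone submodular $F$ and any sets $S$ and $B$, adding the elements of $B$ to $S$ one at a time gives

$$F(B)\le F(S\cup B)\le F(S)+\sum_{x\in B}\delta_S(F,x). \tag{1}$$

This is the only fact about submodular functions that we use.

Wolsey (1982) analyzed the greedy algorithm for covering one submodular function. Guillory and Bilmes (2010) extended the guarantee to an interactive problem, using methods from query learning (Hanneke, 2006; Balcázar et al., 2007). They added adversarial noise in 2011. Both papers first reduce the problem to covering a single submodular objective and then analyze that covering problem. We show that the reduction is unnecessary.

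## 2. Noisy Interactive Set Cover

We use the model of Guillory and Bilmes (2011).

> **Noisy Interactive Set Cover**
>
> **Given:**
> - Finite non-empty sets of hypotheses $H$, questions $Q$ and responses $R$
> - A cost $c(q)>0$ for each question
> - For each $q$ and $h\in H$, a non-empty set $q(h)\subseteq R$ of responses that agree with $h$
> - Monotone submodular functions $F_h,G_h:2^{Q\times R}\to\mathbb R_{\ge0}$ for each $h\in H$, such that $\delta_S(G_h,(q,r))=0$ for all $S$ whenever $r\in q(h)$
> - Thresholds $\alpha,\kappa>0$
>
> **Protocol:** A hidden target $h^*$, not necessarily in $H$, assigns a non-empty set $q(h^*)\subseteq R$ to each question. Asking $q$ costs $c(q)$ and returns an adversarially chosen $r\in q(h^*)$.
>
> **Goal:** Halt with $F_h(\hat S)\ge\alpha$ for every $h\in H$ that has $G_h(S^*)<\kappa$. Here $\hat S$ is the set of question-response pairs observed, and $S^*\triangleq\{(q,r):q\in Q,\ r\in q(h^*)\}$.

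The problem has two versions. In the *unrestricted* version every target is allowed. In the *promise* version a target is allowed only if $G_h(S^*)<\kappa$ for some $h\in H$. A strategy is *correct* if it meets the goal for all allowed targets and responses. Its *worst case cost* is the supremum of its total cost over those runs.

The following is Theorem 1 of Guillory and Bilmes (2011). The algorithm and our proof are in Section 3.

**Theorem 1.** *Let $\alpha$ and $\kappa$ be integers, and let every $F_h$ and $G_h$ be integer valued, normalized, monotone and submodular. In either version of the problem, suppose some correct strategy has worst case cost $C<\infty$. Then Algorithm 1 is correct, and its worst case cost is at most $(1+\ln(\kappa\alpha|H|))\,C$.*

## 3. Greedy Algorithm and Analysis

With $t^+\triangleq\max(t,0)$, define

$$U_h(S)\triangleq(\alpha-F_h(S))^+\,(\kappa-G_h(S))^+,\qquad U(S)\triangleq\sum_{h\in H}U_h(S).$$

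Each $U_h$ is non-negative, integer valued and non-increasing in $S$. It is zero exactly when $h$ is covered or eliminated.

> **Algorithm 1** Worst Case Greedy (Guillory & Bilmes, 2011)
>
> Start with $\hat S=\emptyset$. While $U(\hat S)>0$, ask a question that attains
> $$\rho(\hat S)\triangleq\max_{q\in Q}\ \min_{r\in R}\ \frac{U(\hat S)-U(\hat S+(q,r))}{c(q)},$$
> and add the observed pair to $\hat S$.

Guillory and Bilmes state the algorithm with an objective $\bar F$ that equals $\alpha-U/(\kappa|H|)$, so the choices and the stopping rule are the same.

Picture $U_h(S)$ as the area of a rectangle, from which each new pair would trim some width and some height. If the areas that several pairs would separately remove sum to less than the whole, those pairs exhaust neither the width nor the height. They then neither cover nor eliminate $h$. This observation is the middle step of our only lemma.

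**Lemma 1.** *Under the assumptions of Theorem 1, $U(S)\le C\rho(S)$ for every $S\subseteq Q\times R$.*

*Proof.* Suppose $C\rho(S)<U(S)$. For each question $q$, fix a response $r_q$ with $U(S)-U(S+(q,r_q))\le c(q)\rho(S)$. Run the given strategy from its beginning, answering each $q$ with $r_q$, until it halts or its next question would take its cost above $C$. Let $B$ be the set of pairs observed. Then

$$\sum_{x\in B}\bigl(U(S)-U(S+x)\bigr)\le C\rho(S)<U(S).$$

Since $U=\sum_h U_h$, some hypothesis $h$ satisfies

$$\sum_{x\in B}\bigl(U_h(S)-U_h(S+x)\bigr)<U_h(S). \tag{2}$$

The terms of this sum are non-negative, so $U_h(S)$ and every $U_h(S+x)$ in it are positive. Hence $a\triangleq\alpha-F_h(S)$ and $b\triangleq\kappa-G_h(S)$ are positive, $U_h(S)=ab$, and $U_h(S+x)\le(a-\delta_S(F_h,x))\,b$ for $x\in B$. Substituting into (2) and dividing by $b$ gives $\sum_{x\in B}\delta_S(F_h,x)<a$. By (1), $F_h(B)<\alpha$. Symmetrically, $G_h(B)<\kappa$.

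Now define a target by $q(h^*)=\{r_q\}$ for the questions that were asked and $q(h^*)=q(h)$ for all others. Pairs that agree with $h$ do not change $G_h$, so $G_h(S^*)=G_h(B)<\kappa$. This target is therefore allowed in both versions, and it requires $h$ to be covered. Against it the strategy repeats the run above. It then either halts with $F_h(B)<\alpha$ or spends more than $C$, a contradiction. □

*Proof of Theorem 1.* Fix a run of Algorithm 1. Let $q_i$ be its $i$th question and $u_i$ the value of $U$ after $i$ responses, so that $u_0=\kappa\alpha|H|$. When $q_i$ is chosen we have $u_{i-1}>0$, so Lemma 1 gives $\rho>0$ at that point. The greedy rule and Lemma 1 then give

$$c(q_i)\le\frac{u_{i-1}-u_i}{\rho}\le C\,\frac{u_{i-1}-u_i}{u_{i-1}}\le C\sum_{k=u_i+1}^{u_{i-1}}\frac1k .$$

Costs are positive, so the integers $u_i$ strictly decrease and the algorithm halts. Its total cost is at most $C\sum_{k=1}^{u_0}1/k\le C(1+\ln u_0)$. At the end every $h$ has either $F_h(\hat S)\ge\alpha$ or $G_h(S^*)\ge G_h(\hat S)\ge\kappa$, so the algorithm is correct. □

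For comparison, the proof of Guillory and Bilmes (2011) has five parts:

1. A characterization of when a strategy may stop (their Lemma 1).
2. Submodularity of the OR construction (their Lemma 2).
3. Submodularity of $\bar F$, using closure under truncation and sums (their Corollary 3).
4. A max-min quantity, the General Cover Cost, with a lower bound argument for each version of the problem (their Lemmas 3 and 4).
5. A progress lemma and a cost bound, taken from their 2010 paper.

Our proof does not use parts 2 and 3 or the General Cover Cost. The necessity half of part 1, both lower bounds and the progress lemma become one adversary argument. The saving comes from selecting $h$ in (2) *before* using submodularity. Inequality (1) is then needed only for the two given functions $F_h$ and $G_h$, one at a time and without truncation.

The remaining ingredients are known. Answering each question with its least helpful response comes from Guillory and Bilmes (2010), following Hanneke (2006). Completing the observed responses with those of $h$ comes from Lemmas 1 and 4 of the 2011 paper. Deshpande et al. (2013) write the OR construction as a product of deficits, and the harmonic sum is classical for set cover (e.g. Chvátal, 1979). Azar and Gamzu (2011) measure each function's gain against its own deficit. Navidi et al. (2016) use that measure to treat covered and eliminated hypotheses separately in a noise-free, average-case problem.

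Among later worst case analyses, Sabato (2018) and Yuan and Tang (2022) already run the competing strategy against an adversary without introducing the General Cover Cost. Their theorems assume a single objective with a submodularity property, so applying them to $\bar F$ still requires establishing that property. Szyfelbein (2026) gives simple analyses of different algorithms for noise-free decision trees and adaptive set cover, but these do not yield the bound of Theorem 1. We know of no earlier proof of Theorem 1 that avoids the OR lemma.

## 4. Constraints Without Submodularity

The proof uses (1) only to conclude that a threshold has not been reached, so a weaker assumption suffices. For $0<\gamma\le1$, say that $(F,\alpha)$ satisfies the *$\gamma$-cover condition* if, for all $S$ and $B$,

$$F(B)\ge\alpha\quad\Longrightarrow\quad\sum_{x\in B}\delta_S(F,x)\ge\gamma\,(\alpha-F(S)).$$

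For $\gamma=1$ these are the inequalities in Wolsey's (1982) integer program. The parameter $\gamma$ plays the role of the submodularity ratio of Das and Kempe (2011).

**Corollary 1.** *In Theorem 1, replace submodularity by the $\gamma$-cover condition for every $(F_h,\alpha)$ and $(G_h,\kappa)$. Then Algorithm 1 is correct, and its worst case cost is at most $(1+\ln(\kappa\alpha|H|))\,C/\gamma$.*

*Proof.* In the proof of Lemma 1, suppose instead that $C\rho(S)<\gamma U(S)$. We obtain (2) with right side $\gamma U_h(S)\le U_h(S)$, and hence $\sum_{x\in B}\delta_S(F_h,x)<\gamma a$. The cover condition gives $F_h(B)<\alpha$, and likewise $G_h(B)<\kappa$. The same target yields a contradiction. Thus $U(S)\le(C/\gamma)\rho(S)$, and the proof of Theorem 1 applies with $C/\gamma$ in place of $C$. □

Even for $\gamma=1$, this includes instances in which $\bar F$ is not submodular. Take one hypothesis, one response and three questions, with $G_h\equiv0$, $\kappa=1$ and $\alpha=6$. Let $F_h$ take the values $0,2,5,6$ on sets of size $0,1,2,3$. The condition on $G_h$ is vacuous, and only the full set $B$ has $F_h(B)\ge6$. For $|S|=0,1,2,3$ the sums of gains are $6,6,1,0$ and the deficits are $6,4,1,0$, so the condition on $F_h$ holds. Yet $\bar F=F_h$ has a gain of 2 followed by a gain of 3. The proof in Section 3 therefore does not establish the submodularity of $\bar F$ even implicitly.
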